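# A Short Proof of Two-Sided Convergence for Unilateral Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Summary:** HOPPE proved that two active set schemes approach the solution of a finite dimensional obstacle problem monotonely from opposite sides. The matrix is assumed strictly T-monotone, the schemes start from a supersolution and a subsolution respectively, and the linear systems are solved exactly. We derive both of his theorems from one elementary lemma by counting contacts with the obstacle. The proofs use no matrix theory beyond the invertibility of an injective square matrix, and they do not presuppose a solution. They give termination after a linear number of steps, without strict complementary slackness.

**AMS 2020 Subject Classification:** Primary: 65K15, Secondary: 90C33, 49J40

## 0. Introduction

The subject of this note is the pair of convergence theorems in HOPPE [9, Thms. 1.1, 1.2]. The first treats a variant of the feasible direction method of KIRSTEN and TICHATSCHKE [10] (Scheme I). The second treats the complementarity method of [8] (Scheme II). Together they enclose the solution of a discrete obstacle problem with a strictly T-monotone matrix between two monotone sequences.

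The proofs in [9] compare every iterate with the solution, whose existence is quoted. For Scheme I this takes a preparatory lemma, a simultaneous induction on three assertions, a further comparison for the auxiliary vectors and an argument by contradiction. For Scheme II it takes a second lemma, a passage to the limit and two subsequence arguments that need strict complementary slackness.

Scheme II has since been studied as the primal-dual active set method [7] and as HOWARD's policy iteration [1], and its finite termination without strict complementary slackness is known. The shortest proof we know is the one in REISINGER and WITTE [11, Thm. 2.2], which is similar to that of [1]. It quotes two facts: replacing rows of an M-matrix by rows of the identity gives an M-matrix, and such a matrix has a nonnegative inverse. To apply it in the setting of [9] one needs a third, that a strictly T-monotone matrix is an M-matrix. In dimension $N$ it gives the bound $2^N$. The bound $N+1$ comes from a second argument, which breaks ties in the opposite way to [9], see [11, Cor. 2.3]. For Scheme I we know of no later simplification of the proof in [9].

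We treat both schemes by the same argument:

- The iterates are monotone, by a one-line comparison principle.
- A monotone component can reach the obstacle only once and leave it only once.
- A step that does not change the contact with the obstacle ends at the solution (the first step of Scheme II excepted).

The enclosure of the solution is then automatic, because a monotone sequence lies on one side of its final value. For Scheme I this removes every comparison with the solution. For Scheme II the saving over [11] is smaller. The three matrix facts disappear, and a single count gives both termination and a linear bound, however ties are broken.

Several ingredients are old. The comparison principle is the way in which T-monotonicity is used throughout [9], and it is a one-sided relative of the sign criterion of FIEDLER and PTÁK [4]. The monotonicity step for Scheme II is the usual one, as in [1], [9], [11]. Counting monotone index sets goes back at least to CHANDRASEKARAN [3], see also [2] and [6]. A linear bound for all simple pivot rules is proved in [5]. What we add is the common proof, in particular the use of "supersolution" as the only invariant of Scheme I.

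## 1. The Iterative Schemes

Let $I=\{1,\dots,N\}$, let $A$ be a real $N\times N$ matrix, and let $f,\psi\in\mathbb R^N$. Inequalities, minima and the positive part $w^+$ are taken componentwise. Our only assumption is strict T-monotonicity, which is condition (1.3) of [9]:

$$(Aw,w^+)>0\quad\text{unless } w\le 0. \tag{1.1}$$

The variational inequality asks for $u\ge\psi$ such that $(Au-f,v-u)\ge0$ for all $v\ge\psi$. In terms of the *gap* $g(u)=u-\psi$ and the *residual* $r(u)=Au-f$ it reads

$$\min\,(g(u),r(u))=0. \tag{1.2}$$

Indeed, testing with $v=u+e_i$, where $e_i$ is a unit vector, and with $v=\psi$ gives (1.2). Conversely, (1.2) gives $(r(u),v-u)=(r(u),v-\psi)\ge0$.

Changing the signs of $u,f,\psi$ converts the upper obstacle problem and its schemes into those below, with the same $A$. It therefore suffices to treat a lower obstacle.

We call $u$ a *supersolution* if $\min(g(u),r(u))\ge0$, a *subsolution* if $\min(g(u),r(u))\le0$, and *complementary* if $g_i(u)\,r_i(u)=0$ for all $i$. A complementary vector is a subsolution. Hence a complementary supersolution solves (1.2).

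**Lemma 1.1:** *Assume* (1.1).

(a) *If for every $i$ we have $g_i(u)\le g_i(v)$ or $r_i(u)\le r_i(v)$, then $u\le v$.*

(b) *If $u\le v$ and $u_i=v_i$, then $r_i(u)\ge r_i(v)$.*

**Proof:** (a) For $w=u-v$ no term $(Aw)_i\,w_i^+$ is positive, so $w\le0$ by (1.1).

(b) For $t>0$ the vector $u+te_i$ exceeds $v$ at the index $i$ and nowhere else. So (a) forces $r_i(u+te_i)>r_i(v)$. Let $t\to0$. ■

By (a), any two solutions of (1.2) lie below each other, so there is at most one. For the same reason, given $S\subseteq I$, the square linear system

$$g_i(v)=0\quad(i\in S),\qquad r_i(v)=0\quad(i\notin S) \tag{1.3}$$

has at most one solution. The case $f=\psi=0$ shows that its matrix is invertible. We write $u_S$ for its solution, which is complementary. Conversely, a complementary vector is determined by its *contact set* $C(u)=\{i\mid g_i(u)=0\}$:

$$u\ \text{complementary}\quad\Longrightarrow\quad u=u_{C(u)}. \tag{1.4}$$

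In [9] each scheme stops when an iterate is reproduced. We let it run on, so that the sequence is constant from there. The first scheme uses the contact set as its active set.

**Scheme I:**

*Step 1:* Take a supersolution $u^{(0)}$.

*Step 2:* Given $u=u^{(\nu)}$, put $\bar u=u_{C(u)}$.

*Step 3:* Put $u^{(\nu+1)}=u+\varkappa(\bar u-u)$, where $\varkappa$ is the largest number in $[0,1]$ for which this vector is $\ge\psi$. Return to Step 2.

**Theorem 1.1:** *Assume* (1.1), *and let $u^{(\nu)}$ be generated by Scheme I. Then* (1.2) *has a unique solution $u^*$, and for all $\nu\ge0$*

$$u^{(\nu)}\ge u^{(\nu+1)}\ge u^*,\qquad C(u^{(\nu)})\subseteq C(u^{(\nu+1)})\subseteq C(u^*).$$

*For $\nu\ge N+1$ we have $u^{(\nu)}=u^*$, and hence $C(u^{(\nu)})=C(u^*)$.*

**Proof:** Let $u$ be a supersolution with contact set $C$, and let $v$ be its successor. Passing from $u$ to $\bar u$ keeps the gap at zero on $C$ and lowers the residual to zero off $C$. Lemma 1.1(a) gives $\bar u\le u$, so $\psi\le v\le u$.

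Off $C$ we have $r_i(v)=(1-\varkappa)\,r_i(u)\ge0$. On $C$ we have $v_i=u_i$, so $r_i(v)\ge r_i(u)\ge0$ by Lemma 1.1(b). Thus $v$ is again a supersolution. It follows that the iterates decrease and their contact sets increase.

A step with $\varkappa<1$ is stopped by a new contact, which can happen at most $N$ times. A step with $\varkappa=1$ ends at a complementary supersolution, that is, at a solution $u^*$. By (1.4) the scheme stays there. The two monotone sequences therefore end at $u^*$ and $C(u^*)$, which gives the remaining assertions. ■

The second scheme uses the active set

$$S(u)=\{i\mid g_i(u)\le r_i(u)\}.$$

At a solution $u^*$ of (1.2) we have $S(u^*)=C(u^*)$.

**Scheme II:**

*Step 1:* Take a subsolution $u^{(0)}$.

*Step 2:* Given $u=u^{(\nu)}$, put $u^{(\nu+1)}=u_{S(u)}$. Repeat Step 2.

In words, a step selects the smaller of gap and residual at each index and makes it zero. In particular,

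$$u=u_{S(u)}\quad\Longleftrightarrow\quad u\ \text{solves (1.2)}. \tag{1.5}$$

**Theorem 1.2:** *Assume* (1.1), *and let $u^{(\nu)}$ be generated by Scheme II. Then* (1.2) *has a unique solution $u^*$, and for all $\nu\ge0$*

$$u^{(\nu)}\le u^{(\nu+1)}\le u^*.$$

*For $\nu\ge2N+1$ we have $u^{(\nu)}=u^*$, and hence $S(u^{(\nu)})=S(u^*)$.*

**Proof:** At a subsolution the selected quantities are $\le0$, and the step raises them to zero. By Lemma 1.1(a) the successor is at least as large. It is complementary, hence again a subsolution. So the iterates increase.

Each component therefore reaches the obstacle at most once and leaves it at most once. Hence $C(u^{(\nu+1)})=C(u^{(\nu)})$ for some $\nu$ with $1\le\nu\le2N+1$. By (1.4) these two iterates are equal, and by (1.5) they solve (1.2). The increasing sequence thus ends at $u^*$. ■

**Remark 1.1:** Theorems 1.1 and 1.2 contain all assertions of [9, Thms. 1.1, 1.2]. The second of those asserts, under strict complementary slackness, that there are $\nu_0\le\nu_1$ with

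$$S(u^*)\subseteq S(u^{(\nu+1)})\subseteq S(u^{(\nu)})\quad(\nu\ge\nu_0),\qquad S(u^{(\nu)})=S(u^*)\quad(\nu\ge\nu_1). \tag{1.6}$$

Theorem 1.2 gives this with $\nu_0=\nu_1=2N+1$, and without that hypothesis. The coercivity condition of [9] has not been used. Since $\psi$ is always a subsolution, the solvability of (1.2) has been proved along the way.

**Remark 1.2:** (i) The proof that the iterates of Scheme II increase and reach $u^*$ within $2N+1$ steps is unchanged if ties $g_i(u)=r_i(u)$ are resolved arbitrarily at each step.

(ii) As observed in [9, Remark 1.5], Scheme II may be started at any vector, because $u^{(1)}$ is always a subsolution. Theorem 1.2 then holds for $\nu\ge1$, with the same bound.

(iii) Condition (1.1) enters only through Lemma 1.1(a). That statement also holds for every nonsingular M-matrix, that is, for every $A$ with nonpositive off-diagonal entries such that $Az>0$ for some $z>0$. Indeed, suppose $t=\max_j w_j/z_j$ is positive and attained at $i$. Then $w_i>0$ and $(Aw)_i\ge t(Az)_i>0$. So the proofs also cover the setting of [11].

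## 2. The Active Sets of Scheme II

This section is not needed for the theorems of [9]. It shows that Lemma 1.1(b), which preserved supersolutions in Scheme I, makes the active sets of Scheme II nested from the first step on. It also recovers the bound $N+1$ of [11, Cor. 2.3], now for the tie rule of [9]. As in [11], the last step is saved by excluding the extreme case.

**Theorem 2.1:** *Assume* (1.1). *Then Scheme II satisfies $u^{(N+1)}=u^*$, and* (1.6) *holds with $\nu_0=1$ and $\nu_1=N+1$.*

**Proof:** Write $S_\nu=S(u^{(\nu)})$. For complementary $u$, the condition $i\in S(u)$ means $g_i(u)\le0\le r_i(u)$.

Let $\nu\ge1$, $u=u^{(\nu)}$, $v=u^{(\nu+1)}$ and $i\in S(v)$. Then $g_i(u)\le g_i(v)\le0$. If $g_i(u)<0$, then $r_i(u)=0$. If $g_i(u)=0$, then $u_i=v_i$, and Lemma 1.1(b) gives $r_i(u)\ge r_i(v)\ge0$. In both cases $i\in S(u)$. Thus $S_1\supseteq S_2\supseteq\cdots$, and by Theorem 1.2 this chain ends at $S(u^*)$.

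If $S_{\nu+1}=S_\nu$, then $u^{(\nu+1)}=u^*$ by (1.5). Suppose that the first $N$ inclusions of the chain are all strict. Then $S_1=I$ and $S(u^*)=\emptyset$, so $r(u^*)=0\le r(u^{(1)})$. Lemma 1.1(a) gives $u^*\le u^{(1)}$, whence $u^{(1)}=u^*$ by Theorem 1.2. This contradicts $S_1\ne S(u^*)$. ■

## 3. Conclusion

For a strictly T-monotone matrix and exact linear solves, Scheme I preserves supersolutions and Scheme II preserves subsolutions. Both are therefore monotone, and counting contacts with the obstacle shows that both end at the solution. HOPPE's two-sided enclosure follows, and its two bounds coincide after at most $N+1$ steps, with or without strict complementary slackness.
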